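\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Tight Space Bounds for Biclustering in Noisy Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The left vertices of a random bipartite graph arrive in a stream, and we must
exactly recover $k$ planted clusters of size at most $s$ among its $n$ right
vertices. Neumann and Miettinen (2020) did this in one pass and $O(ks)$ words when
the noise probability is $q=O(s/n)$ and any two clusters differ in $\Omega(s)$
vertices. We determine the cost of higher noise. If every left cluster has at
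least $\ell=\Omega(\log n)$ vertices, the space complexity is $\Theta(S)$ words,
where $S=k(s+qn/\ell)$. Our upper and lower bounds match up to constant factors
whenever $S\le n/\log^6n$ and $s\le n^{1-\Omega(1)}$. In particular, the noise
threshold for space $O(ks)$ is $\Theta(s\ell/n)$, a factor $\ell$ above the
previous guarantee. Our algorithm only needs the clusters to differ in
$\Omega(\sqrt{(s+qn)\log n})$ vertices. We show that this is optimal as well: for
closer clusters, the space must grow polynomially with the length of the stream.
\end{abstract}

\section{Introduction}

Many datasets record which users interact with which items. Biclustering looks for
groups of users together with the groups of items that they favor. When the users
arrive one after another and there are too many of them to store, one would like
to find the item groups with little more memory than it takes to write them down.

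Neumann and Miettinen~\cite{NM20} showed that this is possible in a planted model
with $k$ pairs of clusters $(U_i,V_i)$. A left vertex in $U_i$ is adjacent to each
vertex of $V_i$ with probability $p$ and to each other right vertex with
probability $q$. Let $m$ and $n$ be the numbers of left and right vertices and let
$s=\max_i|V_i|$. Their main theorem recovers all $V_i$ in one pass, $O(ks)$ space
and $O(mks)$ time, provided that $p\in[1/2,0.99]$ and, for suitable constants,
\begin{equation}\label{eq:old}
 q\le K_1ps/n,\quad |U_i|\ge K_2\log n,\quad |V_i|\ge K_3\log n,\quad
 |V_i\triangle V_j|\ge K_4s\ \ (i\ne j).
\end{equation}
To our knowledge, this is still the best guarantee for the problem.

The first and last conditions are restrictive. The first says that a left vertex
has at most a constant number of noise edges per signal edge. The last excludes
clusters that share most of their vertices. We ask how far the two conditions can
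be relaxed, and how much memory is needed beyond that point.

\subsection*{Our Contributions}
Let $\ell$ be a lower bound on the sizes of the left clusters and put
\[
 S=k\left(s+\frac{qn}{\ell}\right).
\]
We give a one-pass algorithm that recovers the right clusters for any constant gap
$p-q$, as soon as $\ell=\Omega(\log n)$ and
$|V_i\triangle V_j|=\Omega(\sqrt{(s+qn)\log n})$. It uses $O(S)$ space if
$S\le n/\log^6n$ or $q=O(\sqrt{s/n})$, and $O(S\log^3n)$ space otherwise
(Theorem~\ref{thm:main}). This contains the theorem of~\cite{NM20}, including its
running time. If the right clusters have nearly equal sizes, the algorithm
tolerates still more noise relative to the separation (Theorem~\ref{thm:equal}).

For example, let $s=n^{0.4}$ and $\ell=n^{0.3}$. Then \eqref{eq:old} allows
$q=O(n^{-0.6})$ and needs clusters that differ in $\Omega(n^{0.4})$ vertices. In
the same $O(ks)$ space, we allow $q=n^{-0.3}$ together with differences of order
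$n^{0.35}\sqrt{\log n}$. For small $k$, even a single adjacency list is then much
larger than the memory.

We also prove two lower bounds. First, $\Omega(S)$ space is necessary, even for
disjoint clusters and any constant number of passes (Theorem~\ref{thm:space}).
Second, the separation in Theorem~\ref{thm:main} has the optimal order
(Theorem~\ref{thm:sep}). Neither bound loses a logarithmic factor.

\textbf{Outline of the Paper.}
Section~\ref{sec:prelim} defines the model and states the theorems.
Sections~\ref{sec:first} and~\ref{sec:second} describe how to recover the right and
the left clusters. The theorems are proved in Section~\ref{sec:theory}.
Section~\ref{sec:related} reviews related work and Section~\ref{sec:conclusion}
lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Biclustering in Random Graphs}
Let $G=(U\cup V,E)$ be bipartite with $|U|=m$ and $|V|=n$. The sets
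$U_1,\dots,U_k$, $k\ge2$, partition $U$ and have size at least $\ell$. The sets
$V_1,\dots,V_k\subseteq V$ have size at most $s\le n$ and may overlap. We write
$i(u)$ for the index with $u\in U_{i(u)}$. The edges are independent, and $(u,v)$
is present with probability $p$ if $v\in V_{i(u)}$ and with probability $q$
otherwise. We write $\Gamma(u)$ for the neighborhood of $u$ and
$x_u\in\{0,1\}^V$ for its indicator vector.

Throughout, we fix arbitrary constants $\gamma\in(0,1)$ and $a\ge1$ and assume that
$n$ is large,
\[
 g:=p-q\ge\gamma,\qquad\text{and}\qquad m\le n^a .
\]
\emph{With high probability} (w.h.p.) means with probability at least $1-n^{-a}$.
All other constants may depend on $\gamma$ and $a$. Logarithms are natural.

The left vertices arrive one at a time, each with its list of edges. The order is
arbitrary, but unless stated otherwise it is fixed before the edges are drawn. Each
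edge is read once per pass, and any stored part of the current list counts towards
the space. Space is measured in words of $\Theta(\log n)$ bits, and $p,q$ fit in a
word. For running times we assume a word RAM and sorted adjacency lists. The
algorithm knows $n,k,p,q,s,\ell$. It \emph{recovers the right clusters} if, from its
memory at the end of the stream, it outputs $\{V_1,\dots,V_k\}$.

\begin{theorem}\label{thm:main}
There is a constant $K$ such that if
\begin{itemize}
 \item $\ell\ge K\log n$, and
 \item $|V_i\triangle V_j|\ge K\sqrt{(s+qn)\log n}$ for all $i\ne j$,
\end{itemize}
then a one-pass polynomial-time algorithm recovers the right clusters w.h.p., with
the following bounds.
\begin{enumerate}
 \item The space is $O(S)$ if $S\le n/\log^6n$, and $O(S\log^3n)$ in general.
 \item If $q=O(\sqrt{s/n})$, the space is $O(S)$ and the running time is
 $O(m(k+\log n)(s+qn)+n\log n)$.
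 \item If $q=O(s/n)$, the algorithm is deterministic, the space is $O(ks)$, the
 running time is $O(mks)$, and the order of the stream may depend on $G$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:old} with $K_1\le1/2$ we have $p-q\ge1/4$, and for every $K_4>0$ our
two conditions hold once $K_2$ and $K_3$ are large. Hence part~3 alone implies the
theorem of~\cite{NM20}, and it lowers the separation from order $s$ to order
$\sqrt{s\log n}$.

Since $|V_i\triangle V_j|\le2s$, Theorem~\ref{thm:main} applies only when
$qn=O(s^2/\log n)$. The term $qn$ in the separation arises because the sizes
$|V_i|$ are unknown. When they are known approximately, we can go further.

\begin{theorem}\label{thm:equal}
There is a constant $K$ with the following property. Let $\ell\ge K\log n$ and let
$\Delta\ge K\sqrt{s+q^2\min\{n,S\log n\}}\,\log^2n$ be given. If
$|V_i|\ge s-\Delta/100$ for all $i$ and $|V_i\triangle V_j|\ge\Delta$ for all
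$i\ne j$, then a one-pass polynomial-time algorithm recovers the right clusters
w.h.p.\ in space $O(S)$.
\end{theorem}

The next theorem shows that both terms of $S$ are needed.

\begin{theorem}\label{thm:space}
Let $p\le1-\gamma$, $s\ge2$, $ks\le n/2$ and $0<\delta\le1/3$. Suppose a $P$-pass
algorithm recovers the right clusters with probability at least $1-\delta$ whenever
all $|U_i|=\ell$ and the $V_i$ are disjoint sets of size $s-1$ or $s$. Then it uses
\[
 \Omega\left(ks\log\frac ns+\frac{kqn}{P\ell}\log\frac{ks}{\delta}\right)
 \text{ bits.}
\]
\end{theorem}

For $\delta=n^{-a}$, $P=O(1)$ and $s\le n^{1-\Omega(1)}$, this is $\Omega(S)$ words.
The hard instances have separation at least $2s-2$, which is essentially the
largest possible. Thus the bound $O(S)$ in Theorems~\ref{thm:main}
and~\ref{thm:equal} is optimal, and where it applies, space $O(ks)$ is attainable if
and only if $q=O(s\ell/n)$. For disjoint clusters of size $s-1$ or $s$ with
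$s=\omega(k\log^5n)$, Theorem~\ref{thm:equal} attains this threshold for every
$\ell\ge K\log n$, all the way up to constant~$q$.

Our last theorem concerns the separation.

\begin{theorem}\label{thm:sep}
Let $p\le1-\gamma$, $k=2$, $\ell\ge2$ and $s\le n/2$. Let $\Delta$ be an integer with
\[
 \log_2m\le\Delta\le\min\left\{\frac s2,\ \sqrt{\frac{\gamma}{40}(s+qn)\log m}\right\}.
\]
Suppose a $P$-pass algorithm recovers the right clusters with probability at least
$2/3$ on all instances with $m$ left vertices, $|U_i|\ge\ell$, $s/2\le|V_i|\le s$ and
$|V_1\triangle V_2|=\Delta$. Then it uses $\Omega(m^{2/5}/(P\ell^{5/2}))$ bits.
\end{theorem}

For $m=n^{10}$, $\ell\le n$ and $P=O(1)$, this is $\Omega(n^{3/2})$ bits, whereas
$S=O(n)$. So among separations up to $s/2$, the threshold for recovery in space
close to $S$ has order $\sqrt{(s+qn)\log n}$. The remaining condition
$\ell=\Omega(\log n)$ is needed even with unlimited memory; see the end of
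Section~\ref{sec:space}.

\subsection{Heavy Hitters, Tail Bounds and Disjointness}\label{sec:tools}
We use four known results.

\emph{Heavy hitters}~\cite{MG82,Agarwal13}. After reading $N$ items, a Misra--Gries
summary with $\kappa$ counters underestimates each frequency by at most $N/\kappa$
and never overestimates. A sorted batch of $O(\kappa)$ items can be merged into it
in time $O(\kappa)$.

\emph{Freedman's inequality}~\cite{Freedman75}. Let $(M_t)$ be a martingale with
$M_0=0$ and increments bounded by $1$ in absolute value. The probability that
$|M_t|\ge\lambda$ at some time when the sum of the conditional variances is at most
$\tau$ is at most $2\exp(-\lambda^2/(2\tau+2\lambda/3))$. So w.h.p.\ the deviation at
all such times is
\begin{equation}\label{eq:dev}
 O\big(\sqrt{\tau\log n}+\log n\big).
\end{equation}
For independent summands this is Bernstein's inequality.

\emph{Limited independence}~\cite{BR94}. If $t\ge4$ is even and $X$ is a sum of
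$t$-wise independent variables in $[0,1]$, then
$\Prob(|X-\E X|>\lambda)\le8((t\,\E X+t^2)/\lambda^2)^{t/2}$. For a suitable
$t=\Theta(\log n)$, this gives \eqref{eq:dev} with $\tau=\E X$.

\emph{Unique disjointness}~\cite{Gronemeier09,Jayram09}. Suppose $\ell$ players hold
sets $A_1,\dots,A_\ell\subseteq[N]$. The sets are either pairwise disjoint, or they
all share one element and are otherwise pairwise disjoint. Every public-coin
blackboard protocol that distinguishes the two cases with error at most $1/3$
communicates $\Omega(N/\ell)$ bits.

\section{First Pass: Recover Right Clusters}\label{sec:first}

We keep the overall plan of~\cite{NM20}: group the left vertices online, and let one
data structure per group find the frequent neighbors. Both steps must change when a
vertex has far more than $s$ edges. We begin with the data structure, which we call
a \emph{sieve}, and then give two ways of grouping.

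We use large constants $C_0,C_1,C_2,K$, chosen in this order, and put
$L=\lceil C_0\log n\rceil$. For Theorem~\ref{thm:main} we set
$\Delta=K\sqrt{(s+qn)\log n}$.

\subsection{Recovering a Single Cluster}
A sieve receives vertices from one cluster $U_i$ and must output $V_i$. It splits
$V$ into \emph{buckets} of $b$ consecutive vertices (the last may be smaller), where
\[
 b=\min\{n,\max\{1,\lfloor\gamma/(2q)\rfloor\}\},
\]
and $b=n$ if $q=0$. There are $O(qn+1)$ buckets. A left vertex \emph{hits} a bucket if
it has a neighbor in it. The buckets are divided evenly into
$T=\lfloor\ell/(2L)\rfloor-1$ consecutive \emph{windows}. The sieve works in $T+1$
epochs of $L$ vertices each and ignores all later vertices.

Let $w=\lceil8/\gamma\rceil$ and let $z$ be an integer with
$p-3\gamma/8\le z/w\le p-\gamma/8$. In epoch $t\le T$, each bucket of window $t$ has a
counter $y$ that starts at $0$. Each vertex updates it by Page's cumulative sum
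rule~\cite{Page54},
\[
 y\leftarrow\max\{0,\ y+w\cdot\mathbf 1[\text{the bucket is hit}]-z\}.
\]
At the end of the epoch, the buckets with $y\ge L/2$ are \emph{kept} and the counters
are discarded. The counters are stored as a single string, the concatenation of the
Elias codes~\cite{Elias75} of the numbers $y+1$. Such a code has
$2\lfloor\log_2(y+1)\rfloor+1$ bits. Most counters stay near zero, so a typical bucket
costs $O(1)$ bits instead of a word.

In the last epoch, all edges into kept buckets are fed to a Misra--Gries summary with
$\lceil32s/\gamma\rceil$ counters. The sieve outputs the vertices whose estimated
frequency is at least $(p+q)L/2$.

We learn which sieve should receive a vertex only after reading all of its edges.
While reading them, we therefore prepare a \emph{digest} for every sieve. In epochs
$1,\dots,T$ the digest has one bit for each bucket of the current window, recording
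whether it is hit. In the last epoch it is the list of edges into kept buckets, cut
off after $4s$ entries. Afterwards we use at most one digest and discard the rest.

\subsection{Warm Up: Greedy Biclustering}
The Hamming distance of $x_u$ and $x_{u'}$ depends on the two degrees and on the
inner product. For small $q$, most of the variance caused by noise lies in the
degrees, and a degree takes only one word. We therefore keep the degrees exactly and
subsample only the inner product.

As an estimate of $|V_{i(u)}|$ we use
\[
 \sigma(u)=(|\Gamma(u)|-qn)/g\quad\text{for Theorem~\ref{thm:main}},\qquad
 \sigma(u)=s\quad\text{for Theorem~\ref{thm:equal}}.
\]
Let $R\subseteq V$ contain each vertex with probability $r$, where these events are
$\Theta(\log n)$-wise independent.\footnote{We represent $R$ by a random polynomial of
degree $O(\log n)$ over a prime field $\mathbb F$ with $n\le|\mathbb F|\le2n$. This
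takes $O(\log n)$ words and $O(\log n)$ time per membership test. We round $r$ up to a
multiple of $1/|\mathbb F|$. Since $rn\ge1$ below, this at most doubles $r$.}
For $W\subseteq R$ define
\[
 D_W(u,c)=\sigma(u)+\sigma(c)-\frac{2}{rg^2}\sum_{v\in W}(x_u(v)-q)(x_c(v)-q).
\]
The sum can be computed from $\Gamma(u)\cap W$, $\Gamma(c)\cap W$ and $|W|$. The number
$D_R(u,c)$ estimates $|V_{i(u)}\triangle V_{i(c)}|$, and Algorithm~\ref{alg:greedy}
clusters greedily with it.

\begin{algorithm}[ht]
\caption{Greedy biclustering}\label{alg:greedy}
\begin{algorithmic}[1]
\For{each vertex $u$ of the stream}
 \If{some center $c$ has $D_R(u,c)\le\Delta/2$}
  \State hand $u$ to the sieve of $c$
 \Else
  \State make $u$ a center, storing $\sigma(u)$, $\Gamma(u)\cap R$ and a new sieve
 \EndIf
\EndFor
\State \Return the outputs of the sieves
\end{algorithmic}
\end{algorithm}

With the right choice of $r$, the set $\Gamma(u)\cap R$ has size $O(s+q^2n)$. This is
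small enough when $q=O(\sqrt{s/n})$.

\subsection{Biclustering Using Temporary Centers}
For larger $q$ we cannot afford to keep one noisy vertex per cluster. Instead, we
keep a few sampled vertices for a limited time. We call them \emph{probes}. A probe
that attracts $L$ further vertices takes a vote among them to remove the noise, and
becomes a center $c$ with a small \emph{signature} $Y_c\subseteq V_{i(c)}$. A later vertex
is compared with this center by
\[
 D'_{Y_c}(u,c)=\sigma(u)+\sigma(c)-\frac{2}{rg}\sum_{v\in Y_c}(x_u(v)-q).
\]
A vertex that matches no center is \emph{free}. Only free vertices take part in the
search for new centers. Hence a huge cluster stops interfering with the small ones as
soon as it has a center.

Even one set $\Gamma(u)\cap R$ may exceed the space bound, so probes are restricted to
a growing list $W\subseteq R$ of \emph{candidates}. Put
\[
 \nu=\min\{n,C_1S\log n\},\qquad h=\lfloor\ell/8\rfloor,\qquad \rho=L/h,\qquad
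 \Lambda=4k(L+1).
\]
If $\nu=n$, then $W=R$ from the start. Otherwise $W$ starts empty and is filled by a
centered variant of the sketches of~\cite{CCF04,CM05}. Choose $L$ independent
universal hash functions from $R$ to $[B]$, where $B=\lceil r\nu\rceil$; under each of
them, two vertices collide with probability at most $1/B$. Each function partitions
$R$ into \emph{cells}. For each cell $A$ we precompute $|A|$ and maintain
\[
 Z(A)=\sum_{u\text{ free so far}}\ \sum_{v\in A}(x_u(v)-q).
\]
After each free vertex, we append to $W$ every $v\in R\setminus W$ for which more than
half of the $L$ cells containing $v$ have $Z(A)\ge gh/2$.

Let $W_c$ be the list $W$ just before vertex $c$ arrives. It is a prefix of all later
versions of $W$, so it is determined by its length. Algorithm~\ref{alg:probe} gives
the full procedure.

\begin{algorithm}[ht]
\small
\caption{Biclustering with temporary centers}\label{alg:probe}
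\begin{algorithmic}[1]
\For{each vertex $u$ of the stream}
 \If{some center $c$ has $D'_{Y_c}(u,c)\le\Delta/2$}\label{line:test}
  \State hand $u$ to the sieve of $c$
 \Else\Comment{$u$ is free}
  \For{each probe $c$}
   \If{$c$ is unconfirmed and $D_{W_c}(u,c)\le\Delta/4$}
    \State mark $c$ as confirmed
   \ElsIf{$c$ is confirmed and $D_{W_c}(u,c)\le\Delta/2$}
    \State let $c$ collect the set $\Gamma(u)\cap W_c$
   \EndIf
  \EndFor
  \If{some probe has collected $L$ sets}
   \State pick one such probe $c$
   \State $Y_c\gets\{v: v\text{ lies in at least }(p+q)L/2\text{ of its collected sets}\}$
   \State make $c$ a center, storing $\sigma(c)$, $Y_c$ and a new sieve
  \EndIf
  \State delete all probes that have collected $L$ sets
  \State delete all probes that have been compared with $\Lambda$ free vertices
  \State with probability $\rho$, make $u$ a probe, storing $\sigma(u)$, $|W_u|$, $\Gamma(u)\cap W_u$
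  \State if $\nu<n$, update the values $Z(A)$ and the list $W$
 \EndIf
\EndFor
\State \Return the outputs of the sieves
\end{algorithmic}
\end{algorithm}

\section{Second Pass: Recover Left Clusters}\label{sec:second}
Once the $V_i$ are known, a second pass assigns each $u$ to the index $i$ that
maximizes $|\Gamma(u)\cap V_i|-(p+q)|V_i|/2$. Let $u\in U_i$ and $j\ne i$. The score of
$i$ minus the score of $j$ is a sum of $|V_i\triangle V_j|$ independent terms, each with
mean $g/2$ and range of length $1$. By Hoeffding's inequality it is positive except with
probability $\exp(-g^2\Delta/2)$. By \eqref{eq:large} below, $\Delta\ge\frac12K^2\log n$,
so w.h.p.\ all labels are correct. Apart from the labels themselves, this pass needs
$O(ks)$ space.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:equal}}
Each high-probability statement below holds with failure probability $n^{-a'}$ for any
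prescribed constant $a'$, if $C_0,C_1,C_2,K$ are large enough. We take union bounds
over polynomially many such statements without further comment. The resource bounds
hold w.h.p., and they become worst-case bounds if the algorithm aborts on exceeding
them.

In both theorems, $K^2s\log n\le\Delta^2$ and $\Delta\le2s$. Therefore
\begin{equation}\label{eq:large}
 2s\ge\Delta\ge\tfrac12K^2\log n .
\end{equation}
We may also assume that $h\ge L+1$, and hence $T\ge\ell/(4L)$. We first analyze the sieve.

\begin{lemma}\label{lem:sieve}
Give a sieve a fixed sequence of at least $\ell/2$ distinct vertices of $U_i$. Then
w.h.p.\ it outputs $V_i$, and it uses $O(s+qn/\ell)$ space and $O(s+qn)$ time per
update. Its digest also fits in $O(s+qn/\ell)$ space.
\end{lemma}
\begin{proof}
The sieve needs $(T+1)L\le\ell/2$ vertices, so it completes all epochs. Call a bucket
\emph{planted} if it meets $V_i$. There are at most $s$ planted buckets, and each is hit
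with probability at least $p$. Any other bucket is hit with probability at most
$bq\le\max\{q,\gamma/2\}\le p-\gamma/2$. So the increment
$\xi=w\cdot\mathbf 1[\text{hit}]-z$ has mean at least $1$ for a planted bucket and at most
$-1$ for any other bucket. Its range has length $w$.

The counter of a planted bucket is at least the sum of its increments. By Hoeffding's
inequality it ends below $L/2$ with probability at most $\exp(-L/(2w^2))$.

Now take a bucket that is not planted, and let $\lambda=8/w^2$. Hoeffding's lemma gives
$\E e^{\lambda\xi}\le e^{-\lambda+\lambda^2w^2/8}=1$. At any fixed time, $y$ is the largest
sum of a suffix of the increments, where the empty suffix is allowed. Read the
increments backwards and apply the maximal inequality for nonnegative supermartingales.
This gives
\[
 \Prob(y\ge t)\le e^{-\lambda t}\quad\text{for all }t\ge0,\qquad\text{and hence}\qquad
 \E e^{\lambda y/2}\le2 .
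\]
Taking $t=L/2$, we see that w.h.p.\ exactly the planted buckets are kept.

A window has $B'=O(1+qn\log n/\ell)$ buckets, and their counters are independent. By
Markov's inequality, the counters of its non-planted buckets sum to more than $t$ with
probability at most $2^{B'}e^{-\lambda t/2}$. So w.h.p.\ their sum is $O(B'+\log n)$ at all
times. Each of their codes has at most $2y+1$ bits, and the code of a planted counter
has $O(\log(wL))$ bits. The counter string, the list of kept buckets and the digest
thus take $O(B'+s\log n)$ bits, which is $O(s+qn/\ell)$ words. Each code fits in $O(1)$
words, so the string can be rewritten in time $O(B')=O(qn+1)$.

In the last epoch, the expected number of edges from one vertex into planted buckets is
at most $s+sbq\le2s$. By \eqref{eq:dev} and \eqref{eq:large}, w.h.p.\ it is at most $4s$.
Then no digest is cut off, and the summary has error at most $\gamma L/8$. By Hoeffding's
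inequality, w.h.p.\ every $v\in V_i$ has at least $(p-\gamma/8)L$ neighbors in this epoch
and every other $v$ has at most $(q+\gamma/8)L$. Thresholding at $(p+q)L/2$ returns $V_i$.
\end{proof}

Next we analyze the distance estimates. Let $\eps=\Delta/100$, and for
Algorithm~\ref{alg:greedy} set $\nu=n$. From now on we assume that $r\le1$ satisfies
\begin{equation}\label{eq:r}
 r\Delta^2\ge C_2(s+q^2\nu)\log n .
\end{equation}
Since $\Delta\le2s$, this implies $2rs\ge r\Delta\ge\frac12C_2\log n$. Consequently,
\begin{equation}\label{eq:small}
 \sqrt{r(s+q^2\nu)\log n}+\log n=O\big(r\Delta/\sqrt{C_2}\big),
\end{equation}
which is an arbitrarily small multiple of $rg^2\eps$ when $C_2$ is large. Define
\[
 d_W(i,j)=|V_i|+|V_j|-\frac2r\,|V_i\cap V_j\cap W| .
\]

\begin{lemma}\label{lem:sample}
W.h.p.\ $|R|\le2rn$, $|V_i\cap R|\le2rs$ for all $i$, and every $W\subseteq R$ satisfies
\[
 d_W(i,j)\ge98\eps\ \text{ if }i\ne j,\qquad
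 d_W(i,i)\le2\eps\ \text{ if }V_i\cap R\subseteq W .
\]
\end{lemma}
\begin{proof}
The bound for limited independence and \eqref{eq:small} show that w.h.p.\ $|R|\le2rn$ and
$\big||V_i\cap V_j\cap R|-r|V_i\cap V_j|\big|\le r\eps$ for all $i,j$, including $i=j$. Hence
$|V_i\cap R|\le2rs$, and $d_R(i,j)$ is within $2\eps$ of $|V_i\triangle V_j|$. Finally,
$d_W(i,j)\ge d_R(i,j)$, with equality if $V_i\cap R\subseteq W$.
\end{proof}

We fix a set $R$ with these properties.

\begin{lemma}\label{lem:est}
Let $u\in U_i$ and $c\in U_j$ be distinct, where possibly $i=j$. Let $W\subseteq R$ be a fixed
set with $|W|\le2r\nu$, and let $Y=V_j\cap W$. Then w.h.p.\ both $D_W(u,c)$ and $D'_Y(u,c)$ are
within $4\eps$ of $d_W(i,j)$, and $\Gamma(u)\cap W$ and $\Gamma(c)\cap W$ have size $O(rs+q|W|)$.
\end{lemma}
\begin{proof}
First, w.h.p.\ $\sigma(u)$ is within $\eps$ of $|V_i|$, and $\sigma(c)$ is within $\eps$ of $|V_j|$.
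In Theorem~\ref{thm:equal} this is an assumption. In Theorem~\ref{thm:main}, $|\Gamma(u)|$ has
mean $qn+g|V_i|$ and variance at most $s+qn$. By \eqref{eq:dev} and \eqref{eq:large}, it
deviates from its mean by $O(\Delta/K)\le g\eps$.

The terms $(x_u(v)-q)(x_c(v)-q)$, $v\in W$, are independent and lie in $[-1,1]$. The mean of
such a term is $g^2$ if $v\in V_i\cap V_j$ and $0$ otherwise. Its variance is at most $1$ if
$v\in V_i\cup V_j$ and at most $q^2$ otherwise. So the sum has mean $g^2|V_i\cap V_j\cap W|$ and
variance at most $4rs+2q^2r\nu$. By \eqref{eq:dev} and \eqref{eq:small}, it deviates by at most
$rg^2\eps$. This proves the claim for $D_W$.

Similarly, $\sum_{v\in Y}(x_u(v)-q)$ has mean $g|V_i\cap V_j\cap W|$ and variance at most $2rs$, so
it deviates by at most $rg\eps$. This proves the claim for $D'_Y$. Lastly, $|\Gamma(u)\cap W|$
and $|\Gamma(c)\cap W|$ have mean at most $2rs+q|W|$. Since $rs\ge\log n$, the size bound follows
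from \eqref{eq:dev}.
\end{proof}

These lemmas suffice for the greedy algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
For part~2, run Algorithm~\ref{alg:greedy} with $r=(s+q^2n)/(s+qn)$, which satisfies
\eqref{eq:r}. By Lemmas~\ref{lem:sample} and~\ref{lem:est}, w.h.p.\ $D_R(u,c)\le6\eps$ for all pairs
from the same cluster and $D_R(u,c)\ge94\eps$ for all other pairs. The threshold is $50\eps$. So
the first vertex of each $U_i$ becomes a center, and its sieve receives exactly the other
vertices of $U_i$. By Lemma~\ref{lem:sieve}, the output is correct.

Each set $\Gamma(u)\cap R$ has size $O(r(s+qn))=O(s+q^2n)=O(s)$. The sieves and digests take
$O(S)$ space. Computing $|R|$ takes time $O(n\log n)$. Each vertex has $O(s+qn)$ edges w.h.p.\ We
spend time $O(\log n)$ per edge to test membership in $R$, and time $O(s+qn)$ per center for the
comparison and the digest.

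For part~3, take $r=1$, so that $R=V$. All degrees are $O(s)$ w.h.p.\ As in~\cite{NM20}, use a
Misra--Gries summary in place of each sieve, and feed it all edges of the center and of the
vertices assigned to it. With $O(s)$ counters, its error for cluster $i$ is at most
$\gamma|U_i|/8$. W.h.p.\ the number of neighbors of each $v$ in each $U_i$ is within $\gamma|U_i|/8$ of
its mean, so thresholding at $(p+q)|U_i|/2$ returns $V_i$. The space is $O(ks)$ and the time per
vertex is $O(ks)$. The events used here concern single vertices, pairs of vertices and whole
clusters. None of them refers to the order, so they imply correctness for all orders at once.
\end{proof}

We turn to Algorithm~\ref{alg:probe}. Whether a vertex is free depends on its own edges, and this
could bias the sketch. We therefore analyze a \emph{reference run}, which uses the same graph and
random choices but differs in two ways. First, the test in Line~\ref{line:test} is replaced by
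``some center $c$ has $i(c)=i(u)$''. Second, let $U^*$ consist of the first $4h$ vertices of each
cluster. The reference run halts if it is about to process a free vertex outside $U^*$.

In the reference run, it is decided before the edges of $u$ are revealed whether $u$ is free.
The free vertices of each $U_i$ form a prefix of $U_i$, and there are at most $|U^*|\le k\ell$ free
vertices in total.

\begin{lemma}\label{lem:cand}
In the reference run, w.h.p.\ $|W|\le2r\nu$ at all times, and $V_i\cap R\subseteq W$ as soon as $h$
free vertices of $U_i$ have been processed.
\end{lemma}
\begin{proof}
If $\nu=n$, then $W=R$ and the claim follows from Lemma~\ref{lem:sample}. So let $\nu=C_1S\log n<n$.
The set $H=R\cap\bigcup_iV_i$ has size at most $2rks\le2r\nu$. Call a cell $A\ni v$ \emph{clean for
$v$} if $A\setminus\{v\}$ is disjoint from $H$ and $|A|\le17n/\nu$. For one hash function, the first
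requirement fails with probability at most $|H|/B\le1/8$. The second fails with probability at most
$1/8$ by Markov's inequality, because $\E|A\setminus\{v\}|\le2n/\nu$ and $n/\nu>1$. Hence w.h.p., for
every $v\in R$, more than half of its $L$ cells are clean for $v$. Fix such hash functions.

Let $N_v$ be the number of free vertices $u$ so far with $v\in V_{i(u)}$, and let $A$ be clean for $v$.
Then $Z(A)-gN_v$ is the sum of $x_u(v')-\E x_u(v')$ over all free $u$ so far and all $v'\in A$. If we
reveal these entries one at a time, we obtain a martingale with increments bounded by $1$. Since
$S\ge kqn/\ell$, the sum of its conditional variances is at most
\[
 N_v+k\ell q\cdot\frac{17n}{\nu}\le N_v+\frac{17\ell^2}{C_1\log n}.
\]
By \eqref{eq:dev}, w.h.p.\ the following holds after every free vertex for which $N_v\le h$:
\[
 |Z(A)-gN_v|=O\big(\sqrt{\ell\log n}+\ell/\sqrt{C_1}+\log n\big)<gh/2 .
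\]
If $v\notin H$, then $N_v$ stays $0$ and $v$ is never appended. Thus $W\subseteq H$. If $v\in V_i\cap R$,
then $N_v$ reaches $h$ no later than at the $h$-th free vertex of $U_i$. At that moment all clean cells
of $v$ have $Z(A)>gh/2$, so $v$ is in $W$ from then on.
\end{proof}

The next lemma shows that each cluster gets its center early enough.

\begin{lemma}\label{lem:centers}
W.h.p.\ the reference run does not halt early and coincides with Algorithm~\ref{alg:probe}. It opens
exactly one center for each $U_i$, and does so while processing one of the first $4h$ vertices of $U_i$.
This center has $Y_c\subseteq V_i\cap R$, and its sieve receives exactly the remaining vertices of $U_i$.
\end{lemma}
\begin{proof}
We argue about the reference run. The list $W_c$ is determined before $c$ arrives. Conditioned on it,
$x_c$ and $x_u$ have their original joint distribution for every later vertex $u$. By Lemmas~\ref{lem:est}
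and~\ref{lem:cand}, we may therefore assume the conclusions of Lemma~\ref{lem:est} with $W=W_c$ for every $c$
that the run reaches and every later $u$. By Hoeffding's inequality, we may also assume the following for
every $i$ and every $L$ consecutive vertices of $U_i$: the right vertices adjacent to at least $(p+q)L/2$ of
them are exactly those of $V_i$.

\emph{Centers are correct.} Let $c\in U_i$ be a probe. A vertex $u\notin U_i$ has $D_{W_c}(u,c)\ge94\eps$, so it
neither confirms $c$ nor is collected by $c$. If $c$ is confirmed, then $d_{W_c}(i,i)\le25\eps+4\eps$. Every
later $u\in U_i$ then has $D_{W_c}(u,c)\le33\eps$. Hence a confirmed probe collects every free vertex of $U_i$
until it is deleted. If $c$ becomes a center, its $L$ sets thus come from consecutive vertices of $U_i$, and so
$Y_c=V_i\cap W_c$. It follows that every later $u$ satisfies
\begin{equation}\label{eq:agree}
 D'_{Y_c}(u,c)\le33\eps\ \text{ if }u\in U_i,\qquad D'_{Y_c}(u,c)\ge94\eps\ \text{ otherwise.}
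\end{equation}
A center for $U_i$ is opened only while a free vertex of $U_i$ is processed, so there is at most one.

\emph{Centers are opened in time.} Let $u_1,u_2,\dots$ be the vertices of $U_i$ in order of arrival. For
$h<j\le3h$, let $\tau_j$ be the number of vertices of $U^*$ that arrive after $u_j$ and no later than
$u_{j+L+1}$. Each vertex of $U^*$ is counted by at most $L+1$ of these numbers, so
\[
 \sum_j\tau_j\le4hk(L+1)=h\Lambda .
\]
Hence at least $h$ of the $2h$ indices have $\tau_j\le\Lambda$. These indices depend only on the order of the
stream. Toss the coins for becoming a probe in advance for all vertices. With probability at least
$1-(1-\rho)^h\ge1-e^{-L}$, the coin of $u_j$ succeeds for some such index $j$.

Suppose the run reaches $u_{j+L+1}$ while $U_i$ has no center. Then $u_1,\dots,u_{j+L+1}$ are all free. So $u_j$
became a probe, and $V_i\cap R\subseteq W_{u_j}$ by Lemma~\ref{lem:cand}. All later $u\in U_i$ therefore have
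$D_{W_{u_j}}(u,u_j)\le6\eps$. Since all free vertices lie in $U^*$ and $\tau_j\le\Lambda$, the probe does not expire
before it is compared with $u_{j+L+1}$. It is confirmed by $u_{j+1}$ and collects $u_{j+2},\dots,u_{j+L+1}$, so a
center for $U_i$ is opened. As $j+L+1\le4h$, the cluster has a center whenever the run has processed $u_{4h}$.
This holds for all $i$, so the run never halts early.

Finally, \eqref{eq:agree} shows that the test in Line~\ref{line:test} always selects the same center as the test
of the reference run. By induction over the stream, the two runs coincide.
\end{proof}

It remains to bound the space.

\begin{lemma}\label{lem:total}
If \eqref{eq:r} holds, then w.h.p.\ Algorithm~\ref{alg:probe} recovers the right clusters in polynomial time and
space $O(S+rS\log^3n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:centers}, each sieve receives a suffix of some $U_i$ that omits at most $4h\le\ell/2$ vertices.
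Apply Lemma~\ref{lem:sieve} to each of the at most $4hk$ possible suffixes. This shows that the output is correct
and that the sieves and digests take $O(S)$ space. The signatures take $O(ks)$ space.

The list $W$, the hash functions and the cells take $O(Lr\nu)=O(rS\log^2n)$ space. The same bound covers the
buffers for the current vertex $u$, namely $\Gamma(u)\cap W$ and the number of edges from $u$ into each cell.

Every live probe is among the last $\Lambda$ free vertices. In the reference run, the coins of successive free
vertices are independent, because it is decided whether a vertex is free before its coin is seen. So w.h.p.\ there
are always $O(\rho\Lambda+\log n)=O(k\log^2n/\ell+\log n)$ probes. By Lemma~\ref{lem:est}, each of them takes
$O(L(rs+qr\nu))$ space. Using $\nu\le n$ for the first term and $\nu\le C_1S\log n$ for the second, all probes
together take space
\[
 O\left(\frac{k\log^3n}{\ell}\,r(s+qn)+r(s+\nu)\log^2n\right)=O(rS\log^3n).
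\]
Every step, including a scan of $R$, takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1, and of Theorem~\ref{thm:equal}]
For Theorem~\ref{thm:main}, part~2 lets us assume that $q\ge\sqrt{s/n}$. Take $r=(s+q^2\nu)/(s+qn)\le1$, which
satisfies \eqref{eq:r}. Lemma~\ref{lem:total} gives space $O(S\log^3n)$. Moreover,
\[
 r\le\frac{s}{qn}+\frac{\nu}{n}\le\sqrt{\frac Sn}+\frac{C_1S\log n}{n}.
\]
If $S\le n/\log^6n$, then $r=O(1/\log^3n)$ and the space is $O(S)$.

For Theorem~\ref{thm:equal}, take $r=1/\log^3n$. Then $r\Delta^2\ge(K^2/C_1)(s+q^2\nu)\log n$. So \eqref{eq:r} holds,
and Lemma~\ref{lem:total} gives space $O(S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:space}}\label{sec:space}
Let the algorithm use $M$ bits. We allow it free access to its random string.

The first term follows by counting outputs, as in~\cite{NM20}. Since $k\le n/(2s)$, the number of unordered
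families of $k$ disjoint $s$-sets is at least
\[
 \frac{(n/2)^{ks}}{s^{ks}k^k}\ge\left(\frac{n}{2s}\right)^{k(s-1)}.
\]
For some fixed random string, at least two thirds of these families are possible outputs, and there are at most
$2^M$ outputs. Hence $M=\Omega(ks\log(n/s))$.

For the second term we may assume that $q>0$. The stream consists of $\ell$ \emph{rounds}, each with one vertex from
every $U_i$ in a fixed order. Let $\Pi$ consist of the random string and the memory contents at the end of each
round of each pass. It determines the output. For a tuple $\theta=(V_1,\dots,V_k)$, let $\mu_\theta$ be the law of
$\Pi$. Let $X_{t,i,v}$ indicate an edge between $v$ and the vertex of $U_i$ in round $t$.

The next lemma says that the algorithm can notice an extra vertex in $V_i$ only if it retains information about the
noise edges at that vertex. It is a distributed data processing inequality in the spirit of~\cite{BGMNW16,GHPS26}.
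We state it for the Kullback--Leibler divergence, which is unbounded and thus yields the factor $\log(ks/\delta)$.

\begin{lemma}\label{lem:kl}
Let $\theta'$ arise from $\theta$ by adding a vertex $v\notin V_i$ to $V_i$. Then, with mutual information taken
under $\theta$,
\[
 \KL(\mu_\theta\|\mu_{\theta'})\le\frac{2}{\gamma q}\sum_{t=1}^{\ell}I(X_{t,i,v};\Pi).
\]
\end{lemma}
\begin{proof}
A stream is consistent with a given value of $\Pi$ if and only if each round, in each pass, takes the prescribed
memory state to the prescribed next one. This is a separate condition on each round. Hence the rounds remain
independent when we condition on $\Pi$.

Let $\alpha_t=\Prob_\theta(X_{t,i,v}=1\mid\Pi)$. The two input distributions differ only in the $\ell$ entries
$X_{t,i,v}$, whose mean is $q$ under $\theta$ and $p$ under $\theta'$. Taking the conditional expectation of their
likelihood ratio gives
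\[
 \frac{d\mu_{\theta'}}{d\mu_\theta}=\prod_{t=1}^\ell\phi_t,\qquad
 \phi_t=\alpha_t\frac pq+(1-\alpha_t)\frac{1-p}{1-q}=1+\frac{g(\alpha_t-q)}{q(1-q)} .
\]
We have $\E_\theta\phi_t=1$. Since $g\le1-q$, we have $|\phi_t-1|\le|\alpha_t-q|/q$. Since $\gamma\le p\le1-\gamma$ and
$p>q$, we also have $\phi_t\ge\gamma\alpha_t/q$ and $\phi_t\ge\gamma$, that is, $\phi_t\ge\gamma\max\{\alpha_t,q\}/q$. Using
$\log\phi\ge1-1/\phi$, we obtain
\[
 \phi_t-1-\log\phi_t\le\frac{(\phi_t-1)^2}{\phi_t}\le\frac{(\alpha_t-q)^2}{\gamma q\max\{\alpha_t,q\}}
 \le\frac{2}{\gamma q}\,\mathrm{kl}(\alpha_t\|q).
\]
Here $\mathrm{kl}$ is the divergence between Bernoulli distributions. The last step is Taylor's theorem, since the
second derivative of $\mathrm{kl}(x\|q)$ in $x$ is at least $1/x$. Now take expectations under $\theta$ and sum over
$t$. The left side becomes $\KL(\mu_\theta\|\mu_{\theta'})$, and $\E_\theta\,\mathrm{kl}(\alpha_t\|q)=I(X_{t,i,v};\Pi)$.
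\end{proof}

We now choose $\theta$. Consider $k$-tuples of disjoint sets of size $s-1$ or $s$. Let $\mathcal F$ contain those with
exactly $\lceil k/2\rceil$ sets of size $s-1$, and let $\mathcal F'$ contain those with one fewer. Call
$\theta\in\mathcal F$ and $\theta'\in\mathcal F'$ \emph{adjacent} if $\theta'$ arises by adding one vertex to one set of
$\theta$. All members of $\mathcal F$ have the same number of adjacent tuples, and this number is at least $kn/4$. The
same holds for $\mathcal F'$ with a number that is at least $ks/2$.

Let $O_\theta$ be the event that the output is the family of sets in $\theta$. For fixed $\theta'$, the events $O_\theta$
with $\theta$ adjacent to $\theta'$ are disjoint, and each of them is an error under $\theta'$. So the average of
$\mu_{\theta'}(O_\theta)$ over all adjacent pairs is at most $2\delta/(ks)$. Fix $\theta\in\mathcal F$ such that the average
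over its adjacent tuples $\theta'$ is at most $2\delta/(ks)$.

Since $\mu_\theta(O_\theta)\ge2/3$, data processing gives
\[
 \KL(\mu_\theta\|\mu_{\theta'})\ge\frac23\log\frac1{\mu_{\theta'}(O_\theta)}-\log2 .
\]
By Jensen's inequality and $ks/\delta\ge12$, the average of the left side over $\theta'$ is at least
$\frac23\log\frac{ks}{2\delta}-\log2\ge\frac15\log\frac{ks}{\delta}$.

On the other hand, the entries $X_{t,i,v}$ are independent of each other and of the random string. Therefore
$\sum_{t,i,v}I(X_{t,i,v};\Pi)\le I(G;\Pi)\le P\ell M\log2$. Different tuples $\theta'$ correspond to different pairs
$(i,v)$. Summing Lemma~\ref{lem:kl} over them gives
\[
 \frac{kn}{4}\cdot\frac15\log\frac{ks}{\delta}\le\frac{2}{\gamma q}\,P\ell M\log2 ,
\]
which proves the theorem.\qed

\medskip
\emph{Remark.} The likelihood ratio of the inputs under $\theta'$ and $\theta$ is always at least $\gamma^\ell$. Hence
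$\delta\ge\mu_{\theta'}(O_\theta)\ge\gamma^\ell(1-\delta)$. So recovery w.h.p.\ requires $\ell=\Omega(\log n)$ regardless of the
memory.

\subsection{Proof of Theorem~\ref{thm:sep}}
We hide the $\ell$ vertices of $U_2$ among many vertices of $U_1$. We first show that a single vertex of $U_2$ is hard to
notice, and then reduce from unique disjointness.

If $s\ge qn$, fix a set $V_1$ of size $s$ and let $F=V_1$. Otherwise, fix a set $V_1$ of size $s-\Delta$ and let
$F=V\setminus V_1$, so that $|F|\ge n/2$. In both cases $|F|\ge2\Delta$. Choose $\Delta$ disjoint groups in $F$, each of size
$f=\lfloor|F|/\Delta\rfloor\ge\max\{2,|F|/(2\Delta)\}$. Let the random set $J$ contain one independent uniform vertex from each
group. Then $V_1\triangle J$ is an admissible choice for $V_2$.

Let $Q$ and $Q_J$ be the laws of an adjacency vector with right cluster $V_1$ and $V_1\triangle J$, respectively, and let
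$\bar Q=\E_JQ_J$. Put $\chi=g^2/(p(1-p))\le1/\gamma$ in the first case and $\chi=g^2/(q(1-q))\le1/q$ in the second. If $J'$ is
an independent copy of $J$, then
\begin{align*}
 \E_Q\Big[\Big(\frac{d\bar Q}{dQ}\Big)^2\Big]
 &=\E_{J,J'}(1+\chi)^{|J\cap J'|}=\Big(1+\frac\chi f\Big)^{\Delta}\\
 &\le\exp\Big(\frac{2\chi\Delta^2}{|F|}\Big)\le\exp\Big(\frac{8\Delta^2}{\gamma(s+qn)}\Big)\le m^{1/5}.
\end{align*}

Let $N=\lfloor m^{2/5}/(20\sqrt\ell)\rfloor$. We may assume that $N/\ell^2$ exceeds a large constant, as the claim is trivial
otherwise. Let $\beta=\lfloor m/(\ell N)\rfloor\ge200Nm^{1/5}$. A \emph{block} consists of $\beta$ independent samples from $Q$.
Suppose we replace the sample at a uniform position by a sample from $\bar Q$. The likelihood ratio of the modified block is
the average of $d\bar Q/dQ$ over the $\beta$ positions, so its second moment is at most $1+m^{1/5}/\beta$. If at most $N$ blocks
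of a stream are modified independently in this way, the law of the stream changes in total variation by at most
\begin{equation}\label{eq:tv}
 \tfrac12\sqrt{(1+m^{1/5}/\beta)^N-1}\le\tfrac12\sqrt{e^{1/200}-1}<0.05 .
\end{equation}

Now let $A_1,\dots,A_\ell\subseteq[N]$ be an instance of unique disjointness. Using public coins, the players draw independent
copies $J_1,\dots,J_N$ of $J$. Player $t$ generates one block for each $y\in[N]$. If $y\in A_t$, the player replaces the sample at
a uniform position of this block by a sample from $Q_{J_y}$. The last player pads the stream to length $m$ with samples from $Q$.
The players run the $M$-bit algorithm on the concatenated stream by passing on its memory. Suppose the output is
$\{V_1,V_1\triangle J_y\}$ for exactly one $y$. Then players $1$ and $\ell$ check whether $y\in A_1\cap A_\ell$, and answer
``intersecting'' if so. In all other cases the answer is ``disjoint''. This takes $O(P\ell M+\log N)$ bits and is always correct
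on disjoint sets.

Suppose the sets share the element $y^*$. Condition on $J_{y^*}$ and on the $\ell$ positions where samples from $Q_{J_{y^*}}$ were
placed. Every other $y$ belongs to at most one player. So the other replacements are independent samples from $\bar Q$ in at most
$N$ distinct blocks. By \eqref{eq:tv}, the stream is within total variation distance $0.05$ of a valid instance with
$V_2=V_1\triangle J_{y^*}$, $|U_2|=\ell$ and a fixed order. The probability that $J_y=J_{y^*}$ for some $y\ne y^*$ is at most
$N2^{-\Delta}\le N/m\le0.01$. Hence the protocol answers correctly with probability at least $2/3-0.06>0.6$.

Two independent runs reduce the error below $1/3$, so $P\ell M+\log N=\Omega(N/\ell)$. Since $N/\ell\ge\sqrt N$ and $N$ is large, we
conclude that $M=\Omega(N/(P\ell^2))=\Omega(m^{2/5}/(P\ell^{5/2}))$.\qed

\section{Related Work}\label{sec:related}
The closest work is that of Neumann and Miettinen~\cite{NM20}. The streaming problem, the combination of greedy centers with
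Misra--Gries summaries, and the counting bound on the output size are theirs. Static algorithms for bipartite block models
tolerate much more noise than \eqref{eq:old} allows~\cite{Neumann18,ZA18,NST19}, but they access the whole graph. Yun et
al.~\cite{YLP14} treat non-bipartite block models with clusters of linear size under a memory constraint, and Alistarh et
al.~\cite{AIV15} give streaming guarantees for the left clusters in a related model. Streaming algorithms for binary matrix
factorization~\cite{BGJK19,VVWZ23} approximate an objective on worst-case inputs and do not address exact recovery.

Memory and communication bounds for finding a few biased coordinates go back to Shamir~\cite{Shamir14}, Steinhardt and
Duchi~\cite{SD15} and Braverman et al.~\cite{BGMNW16}. The proof of Theorem~\ref{thm:space} follows their approach of charging
information to single coordinates. Kazemi and Jog~\cite{KJ26} study the information cost of the underlying one-coordinate testing
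problem. Brown et al.~\cite{BBS22} prove memory bounds for learning from mixtures of subpopulations.

Garg et al.~\cite{GHPS26} show that detecting one planted $t\times t$ biclique with $P$ passes takes
$\tilde\Omega(mnq/(Pt^4))$ bits. Their proof also exploits that a single planted vertex is hard to notice when $t^2\ll qn$. Their
bound grows faster in $m$ than Theorem~\ref{thm:sep}, whose purpose is to locate the separation threshold up to a constant factor,
including the term $s$ and the logarithm. Reductions from multiparty disjointness to random streams have been used for the needle
problem~\cite{AMOP08,LZ23}.

Our algorithms also use several older ideas. Reading planted structure off the degrees is due to Ku\v{c}era~\cite{Kucera95}.
Probes resemble the sample-and-hold method of Estan and Varghese~\cite{EV03}. Velusamy and Yu~\cite{VY25} exploit randomness in a
stream to detect a heavy hitter with very few bits, which is close in spirit to the sieve.

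\section{Conclusion}\label{sec:conclusion}
We showed that the space needed to recover planted right clusters from a vertex stream is $\Theta(k(s+qn/\ell))$ words, and that
the separation needed in general has order $\sqrt{(s+qn)\log n}$. Some cases remain open. Our space bounds can differ by
polylogarithmic factors when $s=n^{1-o(1)}$, or when both $S>n/\log^6n$ and $q\gg\sqrt{s/n}$. We assumed a constant gap $p-q$ and
known parameters. Finally, for $q\gg s/n$ our analysis needs the order of the stream to be independent of the edges, and we do not
know whether the same space suffices without this assumption.

\end{document}
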